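# How Much Noise Can Information-Based Interaction-Grounded Learning Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Interaction-Grounded Learning (IGL)*, an agent decodes a hidden binary reward from feedback. Hu, Farnia and Leung (2024) proposed the $f$-VI-IGL family of information objectives for noisy feedback, and tested it with a fraction $\epsilon$ of the feedback replaced by context- and action-dependent noise. In this work, we determine how large $\epsilon$ can be in their task with $K$ actions. For every regularization weight, the standard KL objective tolerates $(e+o(1))\log K/K$. The best member of the whole family tolerates $(1+o(1))/\sqrt K$, and a $\chi^2$ conditional term tolerates no noise. These limits come from the objectives. The task itself is solvable exactly when $\epsilon<1/3$, and we give a policy tournament that attains this threshold with error $O(1/n)$ from $n$ samples. We also find the exact optimal return beyond the threshold, and show that the earlier E2G objective has tolerance $1/4$.

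## 1 Introduction

A brain-computer interface or a recommender system seldom receives a numerical reward. It observes a reaction and has to learn what the reaction means. The IGL framework of Xie et al. (2021) models this with a context $X$, an action $A$, a latent binary reward $R$ and a feedback variable $Y$. Its basic assumption is that $Y$ is independent of $Z=(X,A)$ given $R$.

Hu et al. (2024) argue that noise breaks this assumption in practice. They select a *reward decoder* $\psi$ by minimizing

$$\mathcal L(\psi)=I_{f_1}(Y;Z\mid R_\psi)-\beta\, I_{f_2}(Z;R_\psi),\tag{1}$$

where $R_\psi$ is the decoded reward and $I_f$ denotes $f$-information. Their evidence for robustness is a number-guessing experiment in which up to 30% of the feedback is replaced. All four of their noise types satisfy the following assumption.

**Assumption 1.1 (Contaminated feedback).** Given $Z=z$ and $R=r$, the feedback has law $(1-\epsilon)Q_r+\epsilon N_z$. The clean laws $Q_0,Q_1$ and the noise laws $N_z$ are unknown, and the $N_z$ are arbitrary.

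Their theorems concern the estimation of the objective value and the case of exact conditional independence. We ask: *up to which noise level does minimizing (1) return the optimal policy, and which choice of $(f_1,f_2,\beta)$ is best?* When the clean feedback is perfectly decodable, the answers are as follows.

| Method | Noise tolerance |
|---|---|
| $f_1=\chi^2$, any regularizer | $0$ |
| $f_1=f_2=$ KL (VI-IGL), any $\beta$ | $(e+o(1))\log K/K$ |
| $f_1=$ KL, $f_2(t)=t^\alpha-t$, $1<\alpha\le2$ | $\Theta(K^{-1/\alpha})$ |
| $f_1=$ KL, $f_2(t)=t^\alpha-t$, $\alpha>2$ | $0$ |
| Best choice of $(f_1,f_2,\beta)$ | $(1+o(1))K^{-1/2}$ |
| E2G (Xie et al., 2021) | $1/4$ |
| Policy tournament, which is optimal | $1/3$ |

Our contributions are:

1. We bound the tolerance of every objective (1) by an explicit formula. When $f_1$ is KL, the bound is tight up to a constant factor and an additive $1/K$.
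2. We prove a square-root barrier for the whole family, with the sharp constant.
3. We find the exact optimal return under contamination, and give a finite-sample algorithm that attains the optimal threshold without knowing $\epsilon$.
4. We determine the exact tolerance of E2G.

## 2 Related Work

**Interaction-Grounded Learning.** Xie et al. (2021) introduce IGL and the E2G algorithm. Xie et al. (2022) let the feedback depend on the action. Maghakian et al. (2023) and Zhang et al. (2024) let it depend on the context, and Zhang et al. (2026) extend that setting to MDPs. The guarantees in this line of work require an exact conditional independence, from the context or from the action. Assumption 1.1 violates both, and we know of no earlier tolerance threshold for IGL. Those guarantees do cover stochastic rewards, which we do not treat.

**Information Objectives under Noise.** Xu et al. (2019) and Wei and Liu (2021) prove robustness of information objectives to class-conditional label noise. That information maximization can favor an irrelevant feature is known qualitatively (Tschannen et al., 2020; Chen et al., 2021). Our results locate the noise level at which this happens in IGL. Lemma A.1(c) is a reverse Pinsker inequality of the kind in Binette (2019). The constant $e$ comes from the weak-signal capacity of the Z-channel (Golomb, 1980).

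**Robust Testing.** Assumption 1.1 is a conditional form of the model of Huber (1964). With one context and no noise, our task is outlier hypothesis testing (Li et al., 2014). Selection by pairwise tests is classical; see Chen et al. (2016) for contamination and Baraud et al. (2017) for antisymmetric min-max criteria. Our fast rate uses the variance argument of Massart and Nédélec (2006). The new ingredient of our tournament is its test statistic.

## 3 Preliminaries

### 3.1 IGL with Noisy Feedback

We study the number-guessing task with $K\ge3$ actions and write $p=1/K$. Each context $x$ has one correct action $\ell(x)$, and $R=\mathbf 1[A=\ell(X)]$. Actions are logged uniformly at random. The return $V(\pi)$ is the probability that the policy $\pi$ plays $\ell(X)$. The context and feedback spaces are finite, of arbitrary size. We write $P_z$ for the feedback law at $z$, $Q\psi=\mathbb E_Q[\psi]$, and $\bar u=\mathbb E[u(Z)]$. Logarithms are natural.

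A decoder is a map $\psi:\mathcal Y\to[0,1]$, and $R_\psi\sim\mathrm{Bernoulli}(\psi(Y))$. Such feedback-only decoders performed best in Hu et al. (2024). An *$(\epsilon,\Delta)$-instance* is an environment satisfying Assumption 1.1, together with a known decoder class $\Psi$ that contains some $\psi^*$ with
$$Q_1\psi^*-Q_0\psi^*\ge\Delta .$$
If $\Delta=1$, we call $\psi^*$ *perfect*. An instance at level $\epsilon$ is also an instance at every larger level.

The decoded mean reward $q(z)=P_z\psi$ decomposes as

$$q=b+dR+\xi,\qquad b=(1-\epsilon)Q_0\psi,\quad d=(1-\epsilon)(Q_1\psi-Q_0\psi),\quad 0\le\xi\le\epsilon.\tag{2}$$

If $d>\epsilon$, then $\ell$ is the only policy that is greedy for $q$. A known perfect decoder would therefore work for all $\epsilon<1/2$. The difficulty lies in selecting a decoder.

### 3.2 $f$-Information and Noise Tolerance

Let $f:[0,\infty)\to\mathbb R$ be continuous and convex with $f(1)=0$. Set $D_f(P\|Q)=\mathbb E_Q f(dP/dQ)$ and $I_f(Y;Z)=D_f(P_{YZ}\|P_Y\otimes P_Z)$. The conditional $f$-information averages this over the conditioning variable. KL is $f(t)=t\log t$, and $\chi^2$ is $f(t)=(t-1)^2$.

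We analyze $f$-VI-IGL with $\beta\ge0$, unlimited data and exact optimization. It minimizes (1) over $\Psi$, replaces $\psi$ by $1-\psi$ if $\bar q>1/2$, and outputs a greedy policy. The replacement does not change (1).

**Definition 3.1 (Tolerance).** The tolerance of a method is the supremum of the $\epsilon$ such that, on every $(\epsilon,\Delta)$-instance, every possible output has return $1$. Here $\sup\emptyset=0$, and $\Delta=1$ unless stated otherwise. The tolerance of $f$-VI-IGL is denoted by $\epsilon_K^*(f_1,f_2,\beta)$.

Since $Z\to Y\to R_\psi$ is a Markov chain, $I(Y;Z\mid R_\psi)=I(Y;Z)-I(Z;R_\psi)$. This identity is implicit in Hu et al. (2024). When $f_1$ is KL, it gives

$$\mathcal L(\psi)=I(Y;Z)-I_{f_1+\beta f_2}(Z;R_\psi).\tag{3}$$

## 4 Noise Tolerance of Information-Based IGL

We first state the results and then explain the constructions behind them. Throughout this section $K\ge10$. For non-affine $f$, define

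$$g_f(t)=f(0)+\frac{f(t)}{t-1}\quad(t>1),\qquad \Gamma_f=\sup_{t>1}\frac{g_f(t)}t\in(0,\infty],$$

$$\rho_K(f)=\sup\{r\in(0,1):\ g_f(1/r)\ge Kr\,\Gamma_f\}.$$

If $f_1+\beta f_2$ is affine, then (1) vanishes identically and the tolerance is zero. We exclude this case.

**Theorem 4.1 (Tolerance formula).** *Let $f=f_1+\beta f_2$. For an absolute constant $C$,*
$$\epsilon_K^*(f_1,f_2,\beta)\le C\rho_K(f).$$
*If $f_1$ is KL, then also $\epsilon_K^*(f_1,f_2,\beta)\ge\rho_K(f)/8-1/K$.*

Since $g_f(1/r)\le\Gamma_f/r$, we always have $\rho_K(f)\le K^{-1/2}$. The next theorem gives the sharp constant. It allows the divergences and the weight to depend on $K$.

**Theorem 4.2 (Square-root barrier).** *As $K\to\infty$,*
$$\sup_{f_1,f_2,\beta}\epsilon_K^*(f_1,f_2,\beta)=\frac{1+o(1)}{\sqrt K}.$$
*This is attained asymptotically by $f_1=$ KL, $f_2(t)=(t-\sqrt K/2)_+$ and $\beta=K^2$.*

**Theorem 4.3 (Standard divergences).**

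1. *If $f_1=f_2=$ KL, then $\epsilon_K^*=(e+o(1))\log K/K$, independently of $\beta$.*
2. *If $f_1=$ KL and $f_2(t)=t^\alpha-t$, with $\alpha>1$ and $\beta>0$ fixed, then $\epsilon_K^*=\Theta(K^{-1/\alpha})$ for $\alpha\le2$, and $\epsilon_K^*=0$ for $\alpha>2$.*
3. *If $f_1=\chi^2$, then $\epsilon_K^*=0$ for every $f_2$ and $\beta$.*

The case $\alpha=2$ is $\chi^2$. So $\chi^2$ is order-optimal as the regularizer and has no tolerance as the conditional term. The proofs are in Appendices A–C.

### 4.1 Why Information Prefers the Noise

The intuition is that $f$-information is symmetric in its arguments, so it treats precision and recall alike. A good decoder fires on every correct action and on some wrong ones. A decoder that listens to the noise can fire rarely, but only on one set of context-action pairs. The two contingency tables can be transposes of each other.

When the clean laws overlap, this gives a short proof of an even smaller tolerance.

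**Proposition 4.4 (Overlapping feedback).** *For $0<\Delta<1$, every objective (1) has tolerance at most $1/(1+(K-1)(1-\Delta))$.*

*Proof.* Let $m=p+(1-p)(1-\Delta)$ and $\epsilon=p/m$. Take $X\sim\mathrm{Bernoulli}(m)$, a constant $\ell$, and $Y=(Y_1,Y_2)$. The bit $Y_1$ is $1$ if $R=1$ and is $\mathrm{Bernoulli}(1-\Delta)$ otherwise. The bit $Y_2$ is $X$ in noisy rounds and $0$ in clean rounds. Let $\Psi$ consist of the two coordinates.

The pairs $(R,Y_1)$ and $(Y_2,X)$ are independent. Both put masses $p,\ m-p,\ 1-m$ on $(1,1),(0,1),(0,0)$. Hence, for every $f$,
$$I_f(Y;Z\mid Y_2)=I_f(Z;Y_1)=I_f(Z;Y_2)=I_f(Y;Z\mid Y_1).$$
So $Y_2$ minimizes (1), although its decoded reward does not depend on the action. ∎

### 4.2 A Three-Letter Instance

For $\Delta=1$, the noise has to supply both the false positives and the competing signal. Take $\mathcal Y=\{0,1,2\}$ and $Q_r=\delta_r$. Split the wrong pairs into a *decoy set* $S$ of probability $s\le1/2$ and a remainder $O$. Any such $s$ is realized by mixing two contexts with $\lfloor Ks\rfloor$ and $\lceil Ks\rceil$ decoy actions. For $0\le\tau\le\epsilon$, use these feedback laws:

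| Pair $z$ | $P_z(0)$ | $P_z(1)$ | $P_z(2)$ |
|---|---|---|---|
| correct | $0$ | $1$ | $0$ |
| in $O$ | $1-\tau$ | $\tau$ | $0$ |
| in $S$ | $1-\epsilon$ | $0$ | $\epsilon$ |

Call $\psi$ *blind* if $\psi(0)=\psi(1)$. Its decoded reward is constant outside $S$. So it has a greedy policy of return $0$, and breaking ties at random gives return $O(1/K)$.

Up to complement, the deterministic decoders that are not blind are $W_1=\mathbf 1[Y=1]$ and $W_{12}=\mathbf 1[Y\neq0]$. Both are perfect. We compare them with the blind decoder $W_2=\mathbf 1[Y=2]$.

**Lemma 4.5 (A blind decoder wins).** *Let $0<s,\epsilon\le1/10$ and $\epsilon/3\le\tau\le\epsilon$. With $g=g_{f_1+\beta f_2}$, put*
$$m=p+\tau(1-p-s),\qquad \sigma=\frac{\epsilon s}{\tau(1-m)},$$
$$D=\epsilon s(1-\sigma)g(1/\sigma),\qquad B=p\,g(1/m)+2(p+\tau s)g(3).$$
*Then $\mathcal L(W)-\mathcal L(W_2)\ge D-B$ for $W\in\{W_1,W_{12}\}$.*

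If $D>B$, every minimizer over the class of *all* deterministic decoders is blind. If $f_1$ is KL, the same holds over all randomized decoders. Indeed, (3) is concave in $\psi$, so each minimizer is a mixture of deterministic minimizers. The upper bounds in Theorems 4.1 and 4.2 use these classes.

## 5 The Policy Tournament Algorithm

### 5.1 The Optimal Return

We first determine what an arbitrary learner can achieve. Put
$$\mu=(1-\epsilon)\Delta-\epsilon,\qquad \lambda=\mu-\epsilon .$$
Then $\lambda>0$ exactly when $\epsilon<\Delta/(2+\Delta)$.

**Theorem 5.1 (Optimal return).** *Let $\mu>0$, $k=1+\lfloor\epsilon/\mu\rfloor$ and $K\ge k+2$. Consider learners that know $\epsilon$, $\Delta$, $\Psi$ and the law of $(X,A,Y)$. The largest expected return that can be guaranteed on all $(\epsilon,\Delta)$-instances is exactly $1/k$. The upper bound needs only $K\ge k$.*

For $\Delta=1$, the optimal return is $1$ below $\epsilon=1/3$. It drops to $1/2,\ 1/3,\ 1/4,\dots$ at $\epsilon=1/3,\ 2/5,\ 3/7,\dots$. The proof is in Appendix D.

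### 5.2 Algorithm Description

Let $\Psi$ be finite, and let $\Pi$ be a finite class of deterministic policies containing $\ell$. Where two policies disagree, we compare each with the $K-2$ actions that neither plays. The correct policy has a decoder under which it beats those actions by $\mu$. A wrong policy facing $\ell$ cannot beat them by more than $\epsilon$ under any decoder.

**Algorithm 1 (Policy tournament).** *Input:* samples $(x_i,a_i,y_i)_{i\le n}$ and classes $\Pi,\Psi$.

1. For $\pi,\pi'\in\Pi$, set
$$w_{\pi,\pi'}(x,a)=K\,\mathbf 1[\pi(x)\ne\pi'(x)]\left(\mathbf 1[a=\pi(x)]-\frac{\mathbf 1[a\notin\{\pi(x),\pi'(x)\}]}{K-2}\right).$$
2. Compute $\widehat M(\pi,\pi')=\max_{\psi\in\Psi}\frac1n\sum_i w_{\pi,\pi'}(x_i,a_i)\psi(y_i)$.
3. Output $\widehat\pi\in\arg\min_{\pi}\max_{\pi'}\{\widehat M(\pi',\pi)-\widehat M(\pi,\pi')\}$.

The algorithm uses neither $\epsilon$ nor $\Delta$.

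**Theorem 5.2 (Sample complexity).** *Let $\lambda>0$. On every $(\epsilon,\Delta)$-instance, with probability at least $1-\delta$ over $n$ i.i.d. samples,*
$$1-V(\widehat\pi)\le\frac{48K\log(2|\Pi||\Psi|/\delta)}{\lambda^2n}.$$
*Conversely, let $\lambda\le1/2$ and $\delta<1/4$. For every learner there is an instance with $|\Pi|=|\Psi|=2$ on which, with probability at least $\delta$,*
$$1-V(\widehat\pi)\ge\min\left\{\frac12,\ \frac{K\log(1/(4\delta))}{32\lambda^2n}\right\}.$$

The proof is in Appendix E. The upper bound does not need finite spaces. It also holds unchanged if $Q_0$, $Q_1$ and the decoders depend on the context, provided one decoder has separation $\Delta$ in every context.

## 6 Comparison with E2G

The population objective of E2G is $\mathbb E[q(X,\pi(X))]-\bar q$. It is maximized jointly over policies and $\psi\in\Psi$.

**Theorem 6.1 (Tolerance of E2G).** *For $K\ge4$, E2G has tolerance exactly $1/4$.*

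The proof is in Appendix F. For large $K$, E2G therefore tolerates more noise than every objective (1).

**A numerical example.** E2G and VI-IGL already separate at $K=10$ and $\epsilon=0.2$, which are parameters used by Hu et al. (2024). Let $S$ contain four wrong actions per context. Let the clean feedback be $(R,0)$ and the noise be $(1-R,\mathbf 1_S)$, and let $\Psi$ consist of the two coordinates. With $H$ the binary entropy,
$$I(Z;Y_1)=H(0.26)-H(0.2)\approx0.0727,\qquad I(Z;Y_2)=H(0.08)-0.4H(0.2)\approx0.0786.$$
By (3), VI-IGL selects $Y_2$ for every $\beta$ and has return $0$. E2G has return $1$.

Hu et al. observed the opposite ranking for their particular noises, which a worst-case result does not contradict. However, Theorem 6.1 shows that the realizable population objective of E2G is correct at 10% and 20% noise. Its failures at those levels must come from optimization, sampling or the function classes.

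## 7 Conclusion

The objectives (1) tolerate a vanishing fraction of noise as the number of actions grows, while the optimal tolerance is constant.

Our analysis has several limitations. It assumes one correct action per context and uniform logging, and it does not model gradient training. The upper bound with constant $e$ uses a two-element decoder class; for unrestricted decoders we obtain the order $\log K/K$. For general $f_1$, the barrier is proved with the class of all deterministic decoders, and we have not settled the class of all randomized decoders. Finally, Algorithm 1 enumerates pairs of policies, and an oracle-efficient version remains open.

## Appendix A. Proof of Theorem 4.1: Tolerance Formula

Adding a multiple of $t-1$ to $f$ changes neither $I_f$ nor $g=g_f$, so we assume $f\ge0$. The function $g$ is linear in $f$, nondecreasing by convexity, and at least $f(0)$. It vanishes identically only if $f$ does. Letting $t\downarrow1$ gives $f(0)\le\Gamma=\Gamma_f$.

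For a function $u\ge0$ of $Z$, define $\Phi(u)=\bar u\,\mathbb E f(u/\bar u)$, with $\Phi(0)=0$. Then
$$I_f(Z;R_\psi)=\Phi(q)+\Phi(1-q).$$
Put $\Lambda=\sup_{0<s<1}s(1-s)g(1/s)\le\Gamma$.

**Lemma A.1.**

- (a) *$\Phi$ is nonnegative, positively homogeneous and subadditive, and it vanishes on constants.*
- (b) *An event $E$ of probability $s\in(0,1)$ has $\Phi(\mathbf 1_E)=s(1-s)g(1/s)$. If $0\le u\le\epsilon$, then $\Phi(u)\le\epsilon\Lambda$.*
- (c) *$\Phi(u)\le\mathbb E[(u-\bar u)\,g(u/\bar u);\,u>\bar u]$.*
- (d) *If $0\le v\le1$, $u=v(1-R)$ and $\bar u\ge1/2$, then $\Phi(u)\le\Phi(v)+2p\,g(3)$.*

*Proof.* Part (a) holds because the perspective of a convex function is convex and homogeneous. The formula in (b) is a direct computation. The bound follows because $u/\epsilon$ is a convex combination of indicators.

For (c), put $L=u/\bar u$. We have $f(L)\le f(0)(1-L)$ for $L\le1$, and $f(L)=(L-1)(g(L)-f(0))$ for $L>1$. Now use $\mathbb E(1-L)_+=\mathbb E(L-1)_+$.

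For (d), we have $v/\bar v\le v/\bar u\le2$, and the slopes of $f$ on $[0,2]$ are at most $f(3)$. Therefore
$$\Phi(u)\le pf(0)+\Phi(v)+f(3)\,\bar u(1-\bar u/\bar v).$$
Finally, $\bar u(1-\bar u/\bar v)\le\bar v-\bar u\le p$ and $f(0)+f(3)\le2g(3)$. ∎

**Step 1. Proof of Lemma 4.5.** Both $D$ and $B$ are linear in $g$. It therefore suffices to show, for a single $f$ and $W\in\{W_1,W_{12}\}$, that

$$I_f(Z;W_2)-I_f(Z;W)\ge D-B,\qquad I_f(Y;Z\mid W)-I_f(Y;Z\mid W_2)\ge D-B.\tag{4}$$

Write $h=\epsilon s=\Pr(Y=2)$ and note that $m=\Pr(Y=1)$. We have $m+h\le1/5$ and $s\le\sigma\le4s$. The map $r\mapsto(1-r)g(1/r)$ is nonincreasing, so (b) gives

$$I_f(Z;W_2)\ge D+\Phi(1-\epsilon\mathbf 1_S).\tag{5}$$

For $W_1$, we have $q=R+\tau\mathbf 1_O$, with mean $m$. On $O$, $q-m\le\tau s$ and $q/m\le2$. By (c),
$$\Phi(q)\le p\,g(1/m)+\tau s\,g(3),\qquad \Phi(1-q)\le g(3)\,\mathbb E(q-m)_+\le(p+\tau s)g(3).$$
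Hence $I_f(Z;W_1)\le B$.

For $W_{12}$, we have $q=R+\tau\mathbf 1_O+\epsilon\mathbf 1_S$, with mean $m+h\ge\tau$. On $S$, $q-\bar q\le2\tau$ and $q/\bar q\le3$. By (c), $\Phi(q)\le p\,g(1/m)+2\tau s\,g(3)$. Also $1-q=v(1-R)$, where
$$v=(1-\tau/\epsilon)(1-\epsilon\mathbf 1_S)+(\tau/\epsilon-\tau).$$
By (a) and (d), $\Phi(1-q)\le\Phi(1-\epsilon\mathbf 1_S)+2p\,g(3)$. Hence $I_f(Z;W_{12})\le B+\Phi(1-\epsilon\mathbf 1_S)$. With (5), this proves the first inequality in (4).

We turn to the conditional terms. Given $W_2=1$, the feedback is constant. Given $W_2=0$, it is binary with success probability $R+\tau\mathbf 1_O$ and mean $m/(1-h)\in[m,1/4]$. The conditioning divides the masses of $\{R=1\}$ and $O$ by $1-h$. Repeating the estimate for $W_1$ and multiplying by $1-h$ gives $I_f(Y;Z\mid W_2)\le B$.

For $W\in\{W_1,W_{12}\}$, let $w$ be its value at $Y=2$. The law $P_{Z|Y=2}$ is $P_{Z|W=w}$ conditioned on $S$. Keeping only the contribution of $Y=2$,
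$$I_f(Y;Z\mid W)\ge h\,D_f(P_{Z|Y=2}\|P_{Z|W=w})=h(1-\sigma')g(1/\sigma'),$$
where $\sigma'=\Pr(S\mid W=w)$. This probability is $s/(1-m)$ for $W_1$ and $h/(m+h)\le h/\tau$ for $W_{12}$. Both are at most $\sigma$, so $I_f(Y;Z\mid W)\ge D$. This proves (4). ∎

**Step 2. The upper bound.** Let $\epsilon\le1/10$. Choose $\tau=\epsilon/3$ and $s=1/(4t)$ with $t\ge6$. Then $\sigma\le1/t$ and $m\ge\epsilon/4$, so
$$D-B\ge\Big(\frac56-\frac23\Big)\epsilon s\,g(t)-3p\,g(4/\epsilon)=\frac\epsilon{24}\cdot\frac{g(t)}t-3p\,g(4/\epsilon).$$
Monotonicity of $g$ gives $\sup_{t\ge6}g(t)/t\ge\Gamma/6$. So some instance has $D>B$ whenever

$$\epsilon\,\Gamma>432\,p\,g(4/\epsilon).\tag{6}$$

If $\Gamma=\infty$, this holds for every $\epsilon>0$. Otherwise write $\rho=\rho_K(f)$, and suppose $r=\epsilon/432>\rho$. Then $g(4/\epsilon)\le g(1/r)<Kr\Gamma$, which is (6). So $\epsilon_K^*\le432\rho$ if $432\rho<1/10$, and $\epsilon_K^*\le4320\rho$ in all cases.

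**Step 3. The lower bound.** For the perfect decoder, $q_1=\mathbb E[q\mid R=1]\ge1-\epsilon$ and $\bar q\le p+\epsilon$. Jensen's inequality on $\{R=1\}$ gives $\Phi(q)\ge p\bar qf(q_1/\bar q)$. Hence, when $2\epsilon+p<1$,

$$I_f(Z;R_{\psi^*})\ge p(1-2\epsilon-p)\left[g\Big(\frac{1-\epsilon}{p+\epsilon}\Big)-f(0)\right].\tag{7}$$

Call a decoder *bad* if $\bar q\le1/2$ and $d\le\epsilon$. By (2) and (3), when $f_1$ is KL it suffices to show that every bad decoder has strictly less $f$-information than $\psi^*$.

If $d\ge0$, apply (a) to (2). If $d<0$, apply it to $q=(b+d)+|d|(1-R)+\xi$. In both cases a bad decoder satisfies

$$\Phi(q)\le\epsilon\Lambda+\epsilon\Phi(R)+\Phi(1-R).\tag{8}$$

By (b), $\Phi(R)\le\Gamma$ and $\Phi(1-R)\le p\Gamma$. So $\Phi(q)\le(2\epsilon+p)\Gamma$.

Now suppose $\epsilon+p\le\rho/8$, which forces $\Gamma<\infty$. Write $1-q=u+(\epsilon-\xi)$, where $u=1-\epsilon-b-dR\in[0,1]$ has mean at least $1/3$. If $d\ge0$, then $\Phi(u)\le\Phi(1-R)\le p\Gamma$. If $d<0$, then (c) gives $\Phi(u)\le p\,g(3)\le3p\Gamma$. So every bad decoder has
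$$I_f(Z;R_\psi)\le(3\epsilon+4p)\Gamma\le\rho\Gamma/2.$$

On the other hand, $(1-\epsilon)/(p+\epsilon)>1/\rho$, so $g$ is at least $K\rho\Gamma$ at that point. By (7),
$$I_f(Z;R_{\psi^*})\ge\tfrac34(\rho-p)\Gamma\ge\tfrac{21}{32}\rho\Gamma>\rho\Gamma/2.\qquad∎$$

## Appendix B. Proof of Theorem 4.2: Square-Root Barrier

**Step 1. The upper bound.** Fix $\eta\in(0,1)$ and let $\epsilon^2=(1+2\eta)p$. Take $K$ large, depending only on $\eta$. Suppose for a contradiction that, for some $f=f_1+\beta f_2$, every instance of Lemma 4.5 has $D\le B$.

Put $t_0=1/(\epsilon(1-\epsilon))$. For $\tau=\epsilon$ and $s\le\epsilon$, we have $1/t_0\le m\le2\epsilon$, so
$$B\le p\,g(t_0)+8p\,g(3).$$

First take $s=\epsilon(1-3\epsilon)$. Then $\sigma\le s/(1-2\epsilon)\le1/t_0$, so
$$D\ge\epsilon^2(1-3\epsilon)(1-\epsilon)g(t_0)\ge(1+\eta)p\,g(t_0).$$
It follows that $g(t_0)\le8g(3)/\eta$.

Next take $s=\epsilon/5$. Then $\sigma\le\epsilon/4$, so $D\ge p\,g(4/\epsilon)/6$. It follows that
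$$g(4/\epsilon)\le96g(3)/\eta\le288\,\Gamma/\eta.$$

Finally, (6) must fail. So $\Gamma<\infty$ and $\epsilon\Gamma\le432\cdot288\,p\Gamma/\eta$. As $\Gamma>0$ and $\epsilon\ge\sqrt p$, this is false for large $K$.

**Step 2. Attainment.** Let $\epsilon=c/\sqrt K$ with $c<1$ fixed, and let $\gamma=\sqrt K/2\ge2$. For $f_2(t)=(t-\gamma)_+$ we have $\Phi(u)=\mathbb E(u-\gamma\bar u)_+$. Thus $\Lambda=1/(4\gamma)$, $\Phi(R)\le p$ and $\Phi(1-R)=0$.

A bad decoder has $\Phi(1-q)=0$. By (8), its $f_2$-information is at most
$$\epsilon/(4\gamma)+\epsilon p=p\,(c/2+o(1)).$$
The perfect decoder has $f_2$-information at least
$$p\,(1-\epsilon-\gamma(p+\epsilon))=p\,(1-c/2-o(1)).$$
Multiplied by $\beta=K^2$, the gap tends to infinity. The KL information $I(Z;R_\psi)$ lies in $[0,\log2]$. By (3), no bad decoder does as well as $\psi^*$. ∎

## Appendix C. Proof of Theorem 4.3: Standard Divergences

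**Part 1.** By (3), the method maximizes $I(Z;R_\psi)$ for every $\beta$. With $f(t)=t\log t-t+1$, we have
$$g(t)=\frac{t\log t}{t-1},\qquad \Gamma=1,\qquad \Lambda=1/e,\qquad \Phi(R)=p\log K.$$
Let $\epsilon=cp\log K$. By (7), the perfect decoder has information at least $(1-o(1))p\log K$.

Since $f(t)\le(t-1)^2$, a bad decoder has $\Phi(1-q)\le2\operatorname{Var}(q)\le4(p+\epsilon^2)$. By (8), its information is at most $(c/e)p\log K+O(p)$. So every $c<e$ is tolerated for large $K$.

For $c>e$, use the instance of Section 4.2 with $\tau=0$, $s=1/e$ and $\Psi=\{W_1,W_2\}$. Then $I(Z;W_1)=H(p)=(1+o(1))p\log K$, while $I(Z;W_2)\ge\epsilon/e$. The blind decoder wins.

**Part 2.** Here $g(t)\sim\beta t^{\alpha-1}$ as $t\to\infty$. For $\alpha\le2$, this gives $\Gamma<\infty$ and $\rho_K=\Theta(K^{-1/\alpha})$. For $\alpha>2$, it gives $\Gamma=\infty$ and $\rho_K=0$. Apply Theorem 4.1.

**Part 3.** By Theorem 4.1, we may assume $\beta=0$ or $\Gamma_{f_2}<\infty$. By Lemma A.1(b), the regularizer is then bounded uniformly over instances.

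Fix $\epsilon\in(0,1)$ and a large even $M$. Let $X$ be uniform on $[M]^K$, let $\ell\equiv1$, and put $J=X_A$. Then $J$ is uniform and independent of $R$. The feedback is a clean letter $c_R$ with probability $1-\epsilon$, and is $J$ otherwise. Let $\Psi$ contain all randomized decoders.

Write $\psi_1=\psi$ and $\psi_0=1-\psi$. Put $\xi_w=\epsilon\psi_w(J)$ and $q_w=(1-\epsilon)\psi_w(c_R)+\xi_w$. We have
$$1+I_{\chi^2}(Y;Z\mid R_\psi)=\sum_w\bar q_w\sum_{y,z}\Pr(z\mid y)\Pr(y\mid z,R_\psi=w).$$
Each clean letter contributes at most $1$. The noise letters contribute $MF(\psi)$, where
$$F(\psi)=\sum_w\bar q_w\,\mathbb E[\xi_w/q_w]\qquad(0/0=0).$$
The objective is lower semicontinuous, so it has a minimizer. Every minimizer satisfies $F(\psi)\le\inf F+O(1/M)$. We draw two consequences.

First, replace $\psi(c_0)$ and $\psi(c_1)$ by their average $(1-p)\psi(c_0)+p\psi(c_1)$. This replaces $q_w$ by $\mathbb E[q_w\mid J]$. The second derivative of $1/u$ is at least $2$ on $(0,1]$, so $F$ decreases by at least
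$$p(1-p)d^2\sum_w\bar q_w\bar\xi_w\ge p(1-p)d^2\epsilon^2/2.$$
Hence minimizers have $d=O(M^{-1/2})$.

Second, the indicator of half of $[M]$ has $F\le\epsilon/4+\epsilon/2$. For any decoder, let $\omega=\max q-\min q$. Since $q_w\le\bar q_w+\omega$ and $\bar\xi_w\le\bar q_w$,
$$F(\psi)\ge\sum_w\frac{\bar\xi_w\bar q_w}{\bar q_w+\omega}\ge\epsilon-2\omega.$$
Hence minimizers have $\omega\ge\epsilon/8-O(1/M)$.

For large $M$, every minimizer therefore satisfies $\epsilon(\max_{[M]}\psi-\min_{[M]}\psi)\ge\omega-|d|>|d|$, and so does its complement. Take a context whose first coordinate minimizes the selected decoder on $[M]$ and whose second coordinate maximizes it. There, action 2 strictly beats the correct action. ∎

## Appendix D. Proof of Theorem 5.1: Optimal Return

**Step 1. Achievability.** Fix a context, with feedback laws $P_1,\dots,P_K$. Call an action $a$ *plausible* if there are laws $Q_0,Q_1$ and a decoder $\psi$ such that
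$$Q_1\psi-Q_0\psi\ge\Delta,\qquad P_a\ge(1-\epsilon)Q_1,\qquad P_{a'}\ge(1-\epsilon)Q_0\quad(a'\ne a).$$
The correct action is plausible. We show that at most $k$ actions are, so that playing one uniformly gives return at least $1/k$.

Define the pointwise minima $\nu=\min_{a'}P_{a'}$ and $\nu_a=\min_{a'\ne a}P_{a'}$. Let $e_a=\nu_a-\nu=(\nu_a-P_a)_+$. If $e_a(y)>0$, then $a$ is the unique minimizer of $a'\mapsto P_{a'}(y)$. So the $e_a$ have disjoint supports.

For plausible $a$, the mass of $\nu_a$ is at least $1-\epsilon$. The mass of $e_a$ is at least
$$(\nu_a-P_a)(1-\psi)\ge(1-\epsilon)\Delta-\epsilon=\mu.$$
Suppose $T$ is a set of $k+1$ plausible actions, and choose $a'\notin T$. Then
$$P_{a'}\ge\max_{a\in T}\nu_a=\nu+\sum_{a\in T}e_a.$$
Taking total masses gives $1\ge1-\epsilon+k\mu$. This contradicts $k>\epsilon/\mu$.

**Step 2. Impossibility.** Use one context and the alphabet $[k]\cup\{\circ,*\}$. Let $P_a$ put mass $\mu$ on each letter of $[k]\setminus\{a\}$, mass $1-\epsilon-\mu$ on $\circ$, and the rest on $*$. The rest is nonnegative because $(k-1)\mu\le\epsilon$. For $i\in[k]$, define
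$$(1-\epsilon)Q_0^i=\mu\delta_i+(1-\epsilon-\mu)\delta_\circ,\qquad(1-\epsilon)Q_1^i=P_i-\epsilon\delta_\circ.$$
These are probability laws, since $\mu\le1-2\epsilon$. We have $P_a\ge(1-\epsilon)Q_0^i$ for $a\ne i$. The decoder $\psi_i=1-\mathbf 1_{\{i,\circ\}}$ has separation $(\epsilon+\mu)/(1-\epsilon)=\Delta$.

With $\Psi=\{\psi_1,\dots,\psi_k\}$, we obtain $k$ instances with identical observations and distinct correct actions. On one of them the expected return is at most $1/k$. ∎

## Appendix E. Proof of Theorem 5.2: Sample Complexity

**Step 1. The upper bound.** Put $\theta_\pi=1-V(\pi)$ and $L=\log(2|\Pi||\Psi|/\delta)$. By (2),
$$\mathbb E[w_{\ell,\pi}\psi^*]\ge\mu\theta_\pi,\qquad\mathbb E[w_{\pi,\ell}\psi]\le\epsilon\theta_\pi\quad\text{for all }\psi\in\Psi.$$
Each of these variables has absolute value at most $K$. Its second moment is at most $(K+\frac K{K-2})\theta_\pi\le2K\theta_\pi$.

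Bernstein's inequality states that, for i.i.d. centered variables bounded by $c$ with variance at most $v$, the sample mean exceeds $\sqrt{2vL/n}+2cL/(3n)$ with probability at most $e^{-L}$. By a union bound, with probability at least $1-\delta$, each of the required one-sided deviations is at most
$$2\sqrt{\frac{K\theta_\pi L}n}+\frac{4KL}{3n}\le\frac{\lambda\theta_\pi}4+\frac{6KL}{\lambda n}.$$
With $r=12KL/(\lambda n)$, this gives
$$\widehat M(\ell,\pi)-\widehat M(\pi,\ell)\ge\lambda\theta_\pi/2-r\qquad\text{for all }\pi\in\Pi.$$
So the criterion in step 3 of Algorithm 1 is at most $r$ at $\ell$, and at least $\lambda\theta_{\widehat\pi}/2-r$ at $\widehat\pi$. Hence $\theta_{\widehat\pi}\le4r/\lambda$.

**Step 2. The lower bound.** Let the policies $\ell,\ell'$ differ only on a context of probability $\theta$. Write $r,r'$ for the rewards they assign to a pair $z$. Take $\mathcal Y=\{0,1\}^2$, with the two coordinates as decoders. Let $U$ put mass $\kappa=(1-\epsilon)(1-\Delta)/4$ on each letter. Define two instances by
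$$(1-\epsilon)Q_r=U+\mu\delta_{(r,r)}+\epsilon\delta_{(r,1-r)},\qquad N_z=\delta_{(1-r,r')},$$
$$(1-\epsilon)Q'_{r'}=U+\mu\delta_{(r',r')}+\epsilon\delta_{(1-r',r')},\qquad N'_z=\delta_{(r,1-r')}.$$
The first and second coordinates, respectively, have separation $\Delta$.

If $r=r'$, the observed laws coincide. Otherwise they differ by exchanging the masses $\mu+\kappa$ and $\epsilon+\kappa$ on the two diagonal letters. Since $3\epsilon+4\kappa=1-\lambda\ge1/2$, their KL divergence is
$$\lambda\log\Big(1+\frac\lambda{\epsilon+\kappa}\Big)\le8\lambda^2.$$
The divergence between the two sample laws is therefore at most $16n\theta\lambda^2/K$.

Choose $\theta=\min\{1,K\log(1/(4\delta))/(16n\lambda^2)\}$. The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-D_{\mathrm{KL}}(P\|P')}$, and the right side is at least $2\delta$ here. Let $E$ be the event that the output plays the action of $\ell$ with probability at most $1/2$ on the disputed context. In one of the two instances, the loss is at least $\theta/2$ with probability at least $\delta$. ∎

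## Appendix F. Proof of Theorem 6.1: Tolerance of E2G

**Step 1. Success for $\epsilon<1/4$.** By (2), the pair $(\ell,\psi^*)$ has objective at least $(1-p)(1-2\epsilon)$. Every decoder has $d\ge-(1-\epsilon)$. So a pair with $d\le\epsilon$ has objective at most
$$\max\{(1-p)\epsilon,\ p(1-\epsilon)\}+(1-p)\epsilon.$$
This is strictly smaller when $\epsilon<1/4$ and $K\ge4$. Every maximizer therefore has $d>\epsilon$, and its policy is $\ell$.

**Step 2. Failure for $1/4<\epsilon<1/2$.** Choose $v\in(1/2-\epsilon,\epsilon)$ and put $u=1-\epsilon-v$. On the alphabet $\{0,1,2,3\}$, with all decoders allowed, let
$$(1-\epsilon)Q_0=(u,v,0,0),\qquad(1-\epsilon)Q_1=(0,0,v,u).$$

In a common context, the noise is letter $1$ for the correct action and letter $2$ for wrong actions. The difference of the two feedback laws is $(-u,\ \epsilon-v,\ v-\epsilon,\ u)$. As $1-p>p$, the unique optimal decoder for this context alone is $\psi^\circ=\mathbf 1_{\{1,3\}}$.

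Add a context of probability $\theta$ whose noise is letter $0$ for the correct action and letter $3$ for wrong actions. There, $\psi^\circ$ gives the correct action $u$ and each wrong action $v+\epsilon>u$. By compactness, the optimal decoders converge to $\psi^\circ$ as $\theta\to0$. For small $\theta>0$, every optimal policy therefore errs on the added context. ∎
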